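\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\al}{\bs{\alpha}}
\newcommand{\be}{\bs{\beta}}
\newcommand{\ga}{\bs{\gamma}}
\newcommand{\y}{\bs{y}}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Global Optimization of the Mixed-Integer Likelihood of Switching Linear Systems with a Bounded Expected Number of Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the unknown modes of a linear dynamical system, such as the instants at which its outputs are missing, is a likelihood maximization over exponentially many sequences. Expectation-maximization (EM) offers only stationarity guarantees for this problem. We show that the global maximum can be found exactly in expected time linear in the horizon $K$. For every stable and identifiable switching system, a lossless pruning rule leaves a number of Kalman filters whose moments are all bounded uniformly in time. The result holds at every signal-to-noise ratio and needs no margin condition. Nor must the data follow the model: any bounded signal in Gaussian noise will do. Without noise, the problem is NP-hard for one fixed system. With finitely many unknown continuous parameters, the joint maximum is found to accuracy $\epsilon$ in expected time polynomial in $K/\epsilon$, and in expected time $O(K\log(K/\epsilon))$ under an exponential hyperprior with random rates. We apply the results to Kalman sparse Bayesian learning with bursty missing outputs.
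\end{abstract}

\section{Introduction}
A switching linear system has a hidden continuous state and a hidden discrete mode. It models missing data, outliers, target maneuvers, and symbols sent over a dispersive channel. Since the state carries the influence of all past modes, every mode sequence needs its own Kalman filter, and the number of filters grows exponentially with time~\cite{ackerson}. The Viterbi algorithm avoids this growth when the memory is finite~\cite{forney}. For infinite memory, the standard methods give up optimality. They merge or discard hypotheses~\cite{blom,duel}, or they alternate Kalman smoothing with Viterbi decoding in an EM algorithm~\cite{logothetis}. An instance of the latter is the sparse Bayesian learning (SBL) method of~\cite{joseph2022}, which estimates input variances together with a missing-data pattern. Joseph~\cite{joseph2024} studied its convergence to points that are stationary in the continuous parameters. Such a guarantee leaves the quality of the discrete estimate open, and Sec.~\ref{sec:sbl} shows that it can be poor. We therefore ask whether the mixed-integer problem of~\cite{joseph2024} can be solved globally.

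The classical evidence is discouraging. Inference in switching Gaussian models is NP-hard~\cite{lerner}, and sphere decoding has exponential expected cost at any fixed signal-to-noise ratio (SNR)~\cite{jalden}. The closest positive results concern convex quadratic programs with indicator variables. For banded matrices, G\'omez, Han, and Lozano~\cite{gomez} gave a fully polynomial approximation scheme, and Fattahi and G\'omez~\cite{fattahi} obtained probabilistically exact convexifications from runs of zeros that decouple the problem. Bhathena \emph{et al.}~\cite{bhathena} prune indicator patterns that have a long overlap. Their algorithm is exact, and it runs in linear time under an assumed margin condition. These programs have neither the log-determinant of a marginal likelihood nor unknown hyperparameters, and in our model no run of modes need decouple the past from the future.

This paper makes three contributions. First, we prove that observation noise alone makes exact mode estimation a linear-time problem in expectation, however weak the noise and however slow the exponential forgetting. Our pruning rule combines the overlap principle of~\cite{bhathena} with dynamic programming over undominated solutions~\cite{nemhauser}. The new part is the bound on the number of survivors. Bounds of this kind are known for random linear objectives~\cite{beier2004,beier2006}, whereas here the noise enters through a different quadratic form for each sequence. Second, we extend the method to joint maximization over continuous and discrete parameters. Third, we apply it to the missing-data model of~\cite{joseph2022,joseph2024}.

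\section{Statistical Model and Complexity Results}
Let $\bb{H}$ be a set of $M$ modes. Given $\al\in\bb{H}^K$ and $\bs{x}_0=\bs{0}$, consider
\begin{equation}\label{eq:model}
\bs{x}_k=\bs{D}_{\alpha_k}\bs{x}_{k-1}+\bs{u}_k,\qquad
\y_k=\bs{A}_{\alpha_k}\bs{x}_k+\bs{w}_k,
\end{equation}
where $\bs{x}_k\in\bb{R}^n$ and $\y_k\in\bb{R}^m$. The vectors $\bs{u}_k\sim\cl{N}(\bs{b}_{\alpha_k},\bs{\Gamma}_{\alpha_k})$ and $\bs{w}_k\sim\cl{N}(\bs{c}_{\alpha_k},\bs{R}_{\alpha_k})$ are independent and may be degenerate. The prior on $\al$ is a Markov chain with positive initial and transition probabilities. All these matrices, means, and probabilities are $C^2$ functions of a parameter $\ga$ in a compact box $\bb{G}\subset\bb{R}^N$. With $\y$ the stacked observations, the objective is
\begin{equation}\label{eq:L}
L(\ga,\al)=\log p(\y\mid\al;\ga)+\log p(\al;\ga).
\end{equation}
A uniform chain gives the pure likelihood, up to a constant.

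We first fix $\ga$. Let $L_k(\al)$ be the objective of $\al\in\bb{H}^k$ for the data $\y_1,\ldots,\y_k$. Put $\xi_j=1+\|\y_j\|^2$ and
\begin{equation}\label{eq:ZE}
Z_k=\sum_{j=1}^K\rho^{|j-k|}\xi_j,\qquad
E_k=2C_0\sum_{j=k+1}^K\rho^{j-k}Z_j .
\end{equation}
Here $C_0\geq1$ and $\rho\in(0,1)$ are the forgetting constants of the model, given by Lemma~\ref{lem:local}. Suppose that distinct $\al,\be\in\bb{H}^k$ differ for the last time at position $i$. We say that $\al$ \emph{dominates} $\be$ if
\begin{equation}\label{eq:dom}
L_k(\al)-L_k(\be)>\rho^{k-i}E_k .
\end{equation}
The \emph{pruning algorithm} starts with $\cl{S}_0$ containing the empty sequence. At time $k$, it scores each candidate in $\cl{S}_{k-1}\times\bb{H}$ by one Kalman update. The candidates that no other candidate dominates form the set $\cl{S}_k$ of \emph{survivors}. Running time counts real arithmetic operations, logarithms, and comparisons.

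\begin{theorem}\label{thm:main}
Assume the following conditions.
\begin{enumerate}
\item \emph{Stability.} There are $C,\sigma>0$ and $\rho_0\in(0,1)$ such that, for all $\ga$, $j$, and $\al\in\bb{H}^j$, we have $\|\bs{D}_{\alpha_j}\cdots\bs{D}_{\alpha_1}\|\leq C\rho_0^j$, and the covariance of $(\y_1,\ldots,\y_j)$ under \eqref{eq:model} is at least $\sigma^2\bs{I}$.
\item \emph{Identifiability.} For each $\ga$, two distinct sequences in $\bb{H}^{\bb{Z}}$ that agree from some time onward induce different laws of the two-sided output process.
\item \emph{Noisy data.} We have $\y=\bs{s}+\sigma_0\bs{z}$, where $\sigma_0>0$ and $\bs{z}$ is standard Gaussian and independent of $\bs{s}$. For some $\kappa_0>0$, every interval $I$ satisfies $\bb{E}\exp(\kappa_0\sum_{k\in I}\|\bs{s}_k\|^2)\leq e^{|I|}$.
\end{enumerate}
Then $\cl{S}_K=\arg\max_{\al}L(\ga,\al)$ for every $\y$, and for every integer $p\geq1$,
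\begin{equation}\label{eq:main}
\bb{E}|\cl{S}_k|^p\leq C_p\qquad(1\leq k\leq K,\ \ga\in\bb{G}).
\end{equation}
The constant $C_p$ depends only on $p$, $\sigma_0$, $\kappa_0$, and the model. In particular, the expected running time is $O(K)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The covariance bound in Condition 1 is automatic if every $\bs{R}_a$ is positive definite. Condition 3 covers any bounded deterministic signal in noise. It also covers data drawn from any model satisfying Condition 1, with any mode sequence. Indeed, given the modes, such data are Gaussian with bounded mean entries and with covariance between $\sigma^2\bs{I}$ and $C\bs{I}$.

For example, consider a finite real alphabet sent through a nonzero stable rational filter with additive white Gaussian noise. If two inputs have the same mean output, the numerator polynomial of the filter annihilates their difference. A sequence with a last nonzero entry cannot be annihilated in this way, so Condition 2 holds. Thus \emph{exact maximum likelihood sequence detection takes linear expected time at every SNR on every such channel}, including channels with infinite impulse responses or spectral nulls.

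Some unstable systems are also covered. Suppose that $(\bs{D},\bs{A})$ is a fixed detectable pair and that all $\bs{\Gamma}_a,\bs{R}_a$ are positive definite. Choose $\bs{G}$ with $\bs{D}-\bs{GA}$ stable, and replace $\y$ by the residuals of the observer with gain $\bs{G}$. This change of variables has unit Jacobian, and the residuals obey the stable system
\begin{align*}
\bs{e}_k&=(\bs{D}-\bs{GA})\bs{e}_{k-1}-\bs{G}\bs{w}_{k-1}+\bs{u}_k,\\
\tilde{\y}_k&=\bs{A}\bs{e}_k+\bs{w}_k,
\end{align*}
with state $(\bs{e}_k,\bs{w}_k)$. The map $(\bs{u},\bs{w})\mapsto\tilde{\y}$ has the bounded right inverse $\bs{w}_k=\tilde{\y}_k$, $\bs{u}_1=\bs{0}$, $\bs{u}_{k+1}=\bs{G}\tilde{\y}_k$, which gives the covariance bound. Theorem~\ref{thm:main} therefore applies to data from the model whenever the residual system satisfies Condition 2.

We now let $\ga$ be unknown. For $\bs{\lambda}\in\bb{R}^N$, define
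\begin{equation}
L^{\bs{\lambda}}(\ga,\al)=L(\ga,\al)-K\bs{\lambda}^{\T}\ga .
\end{equation}
The choice $\bs{\lambda}=\bs{0}$ is the original problem, and positive entries correspond to exponential hyperpriors.

\begin{theorem}\label{thm:joint}
Assume Conditions 1--3 and let $\epsilon\in(0,1)$. A branch-and-bound search over $\bb{G}$ that calls the pruning algorithm always returns a pair $(\hat{\ga},\hat{\al})$ with $L^{\bs{\lambda}}(\hat{\ga},\hat{\al})\geq\max L^{\bs{\lambda}}-\epsilon$. Its expected running time is
\begin{enumerate}
\item[(a)] $O(K(K/\epsilon)^{N/2})$ for every fixed $\bs{\lambda}$;
\item[(b)] $O(\zeta^{-N}K\log(2K/\epsilon))$ if $\bs{\lambda}$ is independent of the data and uniform on a cube of side $\zeta\in(0,1]$ with edges parallel to the axes.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:joint}.
\end{proof}

The noise in Condition 3 cannot be dropped.

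\begin{theorem}\label{thm:hard}
There is a fixed system with no unknown $\ga$, satisfying Conditions 1 and 2, for which finding a maximizer of \eqref{eq:L} from rational data $\y\in[0,1]^{mK}$ is NP-hard.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Global Solution of Kalman SBL with Missing Outputs}\label{sec:sbl}
The model of~\cite{joseph2022,joseph2024} is
\begin{equation}\label{eq:sbl}
\bs{x}_k=\bs{D}\bs{x}_{k-1}+\bs{u}_k,\qquad
\y_k=\alpha_k\bs{A}\bs{x}_k+\bs{w}_k .
\end{equation}
Here $\alpha_k\in\{0,1\}$, $\bs{w}_k\sim\cl{N}(\bs{0},\sigma^2\bs{I})$, and $\bs{u}_k\sim\cl{N}(\bs{0},\bs{\Gamma})$ with $\bs{\Gamma}=\diag\{\ga\}$ and $N=n$. Zero entries of $\ga$ express joint sparsity of the inputs, and the Markov prior expresses burstiness.

Stationarity and global optimality can be far apart in this model. Take $n=m=1$, $\bs{D}=0$, $\bs{A}=1$, a uniform prior, and a compact interval $\bb{G}\subset(0,\infty)$ containing the true variance. Write $\omega=\gamma/(\gamma+\sigma^2)$. If the current EM iterate has $\alpha_k=1$, the posterior of $x_k$ is $\cl{N}(\omega y_k,\omega\sigma^2)$. The M-step retains $\alpha_k=1$ whenever
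\[
y_k^2>(1-\omega)^2y_k^2+\omega\sigma^2,
\]
and in particular whenever $|y_k|>\sigma$. So EM started from the all-ones pattern labels each missing sample as present forever with probability above $0.31$, at every SNR. A global maximizer instead compares $y_k^2$ with $\sigma^2\omega^{-1}\log(1+\gamma/\sigma^2)$, and both of its error probabilities per sample vanish as $\sigma\to0$.

\begin{theorem}\label{thm:sbl}
In \eqref{eq:sbl}, let $\sigma>0$, let $\bs{D}$ have spectral radius below one, and let $\bs{A\Gamma A}^{\T}\neq\bs{0}$ throughout the box $\bb{G}\subset\bb{R}_+^N$. For data satisfying Condition 3, Theorems~\ref{thm:main} and~\ref{thm:joint} apply. Moreover, with probability at least $1-CK\sqrt{\epsilon}$, every global maximizer of $L^{\bs{\lambda}}$ over $\bb{G}\times\{0,1\}^K$ has exactly the missing-data pattern $\hat{\al}$ returned in Theorem~\ref{thm:joint}.
\end{theorem}
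\begin{proof}
See Appendix~\ref{app:sbl}.
\end{proof}

The box may contain sparse vectors, since only one variance with a nonzero column of $\bs{A}$ has to stay away from zero. With $\epsilon=K^{-4}$, we obtain the jointly optimal pattern with probability $1-O(1/K)$. The expected cost is polynomial in $K$ in case (a), and $O(K\log K)$ in case (b) with $\zeta$ fixed. For comparison, a single EM iteration costs order $K$.

\section{Conclusion}
Observation noise makes the mixed-integer likelihood of a stable, identifiable switching system globally tractable: a bounded expected number of Kalman filters suffices for exact mode estimation. Our bounds concern the horizon for a fixed model. Their constants are not explicit and may be very large for high dimensions or slow forgetting. Quantifying them remains open, as do the missing-data model with unstable dynamics and a nearly linear bound for the joint problem at $\bs{\lambda}=\bs{0}$.

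\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Two survivors that share their last $d$ modes have exponentially close scores. A union bound over all $M^d$ suffixes cannot exclude this when forgetting is slow. We first show that only $e^{o(d)}$ suffixes are competitive, and then take the union bound over those.

Constants $C,c>0$ may change from line to line. They never depend on $K$, $\ga$, or the intervals and sequences involved. For an integer interval $I=[a,b]$ and a \emph{word} $\al\in\bb{H}^I$, let $L_I(\al;\y)$ be the objective for $\y_I$ when the model is started at time $a$ with $\bs{x}_{a-1}=\bs{0}$. Let $\bs{\mu}_{\al}$ and $\Sig_{\al}$ be the corresponding mean and covariance. Put
\[
\bs{P}_{\al}=\Sig_{\al}^{-1},\quad \bs{h}_{\al}=\bs{P}_{\al}\bs{\mu}_{\al},\quad
\bs{g}_{\al}(\y)=\bs{h}_{\al}-\bs{P}_{\al}\y_I .
\]
Then $\bs{g}_{\al}$ is the gradient of $L_I(\al;\cdot)$, and $\bs{0}\preceq\bs{P}_{\al}\preceq\Lambda\bs{I}$ with $\Lambda=\sigma^{-2}$. Finally, define
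\begin{align*}
\gap_I(\al;\y)&=\max_{\be\in\bb{H}^I}L_I(\be;\y)-L_I(\al;\y),\\
N^I_{\varepsilon}(\y)&=|\{\al\in\bb{H}^I:\gap_I(\al;\y)\leq\varepsilon|I|\}|.
\end{align*}

\begin{lemma}[Forgetting]\label{lem:local}
The entries of $\bs{\mu}_{\al},\bs{h}_{\al}$ are uniformly bounded, and the $(k,l)$ blocks of $\Sig_{\al},\bs{P}_{\al}$ have norm at most $C\theta^{|k-l|}$ for some $\theta<1$. Further, $L_I=\sum_{J\subseteq I}\phi_J$, summed over intervals, where $\phi_J$ depends only on $(\al_J,\y_J)$. There are $C_0\geq1$ and $\rho\in(0,1)$ such that, for all $k$ and $d\geq0$,
\begin{equation}\label{eq:master}
\sum_{\substack{k\in J\subseteq[1,K]\\|J|\geq d}}\max_{\al}\big(|\phi_J|+\|\nabla_{\y}\phi_J\|_\infty\big)\leq C_0\rho^dZ_k .
\end{equation}
\end{lemma}
\begin{proof}
Expanding \eqref{eq:model} bounds the entries of $\bs{\mu}$ and gives $\|\Sig_{kl}\|\leq C\rho_0^{|k-l|}$. For the inverse we use the Combes--Thomas argument~\cite{combes}. With $\bs{W}=\diag\{\theta^k\bs{I}\}$,
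\[
\|\bs{W}\Sig\bs{W}^{-1}-\Sig\|\leq C\sum_{d\in\bb{Z}}\rho_0^{|d|}|\theta^d-1|\leq\sigma^2/2
\]
if $\theta\in(\rho_0,1)$ is close to one. Hence $\|\bs{WPW}^{-1}\|\leq2\Lambda$. By symmetry $\|\bs{P}_{kl}\|\leq2\Lambda\theta^{|k-l|}$, which also bounds $\bs{h}$.

Set $L_\emptyset=0$ and
\[
\phi_{[a,b]}=(L_{[a,b]}-L_{[a,b-1]})-(L_{[a+1,b]}-L_{[a+1,b-1]}).
\]
The sum over $J\subseteq I$ telescopes to $L_I$. We claim that the coefficients of the quadratic polynomial $\phi_J$ are at most $C\theta^{|J|}$ in modulus. This is clear for $|J|\leq2$. For longer $J=[a,b]$, the prior terms cancel. The remaining part of the first bracket is
\begin{equation}\label{eq:pred}
\tfrac12\log\det(\bs{P}_{bb}/2\pi)-\tfrac12\bs{g}_b^{\T}\bs{P}_{bb}^{-1}\bs{g}_b ,
\end{equation}
where $\bs{g}_b=\bs{h}_b-\sum_l\bs{P}_{bl}\y_l$. The second bracket gives the same expression for $\Sig'=\diag\{\sigma^2\bs{I},\Sig^{[a+1,b]}\}$ and $\bs{\mu}'=(\bs{0},\bs{\mu}^{[a+1,b]})$, where the superscript refers to the model started at $a+1$. The two models differ only through the inputs at time $a$, so
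\[
\|(\Sig-\Sig')_{kl}\|\leq C\rho_0^{k+l-2a},\quad
\|(\bs{\mu}-\bs{\mu}')_k\|\leq C\rho_0^{k-a}.
\]
The identities $\bs{P}-\bs{P}'=\bs{P}(\Sig'-\Sig)\bs{P}'$ and $\bs{h}-\bs{h}'=(\bs{P}-\bs{P}')\bs{\mu}+\bs{P}'(\bs{\mu}-\bs{\mu}')$ give the same bounds for $\bs{P}-\bs{P}'$ and $\bs{h}-\bs{h}'$, with $\theta$ in place of $\rho_0$. Since $\bs{P}_{bb}$ and $\bs{P}'_{bb}$ lie between $c\bs{I}$ and $\Lambda\bs{I}$, the claim follows from \eqref{eq:pred}.

Choose $\rho<1$ with $\rho^3>\theta$. The term of $J$ in \eqref{eq:master} is at most $C|J|\theta^{|J|}\sum_{j\in J}\xi_j\leq C\rho^{2|J|}Z_k$. At most $\ell$ intervals of length $\ell$ contain $k$, and summing over $\ell\geq d$ proves \eqref{eq:master}.
\end{proof}

Put $V_j=2C_0Z_j+E_j$. This sequence is bounded by the convolution of $(\xi_j)$ with a fixed summable sequence. Condition 3 and Jensen's inequality therefore give
\begin{equation}\label{eq:tail}
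\bb{E}\exp\Big(c\sum_{j\in I}V_j\Big)\leq e^{C|I|}\quad\text{for every interval }I.
\end{equation}

\begin{lemma}[Lossless pruning]\label{lem:prune}
The set $\cl{S}_k$ consists of the words that are undominated in all of $\bb{H}^k$. For $\al\in\cl{S}_k$ and $I=[a,b]\subseteq[1,k]$,
\begin{equation}\label{eq:gap}
\gap_I(\al_I;\y)\leq V_a+V_b .
\end{equation}
\end{lemma}
\begin{proof}
The threshold in \eqref{eq:dom} satisfies the triangle inequality, so dominance is a strict partial order. Append the same mode to two words whose last difference is at $i$. By \eqref{eq:master}, their score difference changes by at most
\[
2C_0\rho^{k+1-i}Z_{k+1}=\rho^{k-i}E_k-\rho^{k+1-i}E_{k+1}.
\]
Thus dominance persists under extension, and undominated words have undominated prefixes. Every dominated word is dominated by an undominated one. The first assertion follows by induction on $k$.

For \eqref{eq:gap}, replace $\al_I$ by a maximizer of $L_I$. Any interval that meets $I$ without lying in $I$ contains $a$ or $b$. So $L_k$ increases by at least $\gap_I(\al_I;\y)-2C_0(Z_a+Z_b)$. Since $\al$ is undominated, the increase is at most $\rho^{k-b}E_k\leq E_b$.
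\end{proof}

\begin{lemma}[Local identifiability]\label{lem:ident}
There are an integer $r\geq1$ and $c_0>0$ with the following property. If $[i-r,i+r]\subseteq I$ and $\al,\be\in\bb{H}^I$ have their last difference at $i$, then some entry of $\bs{h}_{\al}-\bs{h}_{\be}$ or $\bs{P}_{\al}-\bs{P}_{\be}$, with time indices in $[i-r,i+r]$, has modulus at least $c_0$.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $r\to\infty$, $c_0=1/r$, and $i=0$. Along a subsequence, $\ga$ converges and the words converge pointwise to two elements of $\bb{H}^{\bb{Z}}$ whose last difference is at $0$. We have
\begin{align*}
\Sig_{\al}-\Sig_{\be}&=\Sig_{\al}(\bs{P}_{\be}-\bs{P}_{\al})\Sig_{\be},\\
\bs{\mu}_{\al}-\bs{\mu}_{\be}&=(\Sig_{\al}-\Sig_{\be})\bs{h}_{\al}+\Sig_{\be}(\bs{h}_{\al}-\bs{h}_{\be}).
\end{align*}
By Lemma~\ref{lem:local} and dominated convergence, each fixed entry of these differences tends to zero. By stability, the means and covariances converge entrywise to those of the two-sided processes. These processes thus have the same law, contradicting Condition 2.
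\end{proof}

In the next two lemmas, we fix an interval $I$ of length $\ell$ and restrict all vectors to $I$.

\begin{lemma}[Separation of gradients]\label{lem:sep}
Given $\delta,B,H>0$, there are $\kappa,\eta>0$, independent of $I$, with the following properties. Call $\al,\be\in\bb{H}^I$ \emph{close} if
\[
\|\bs{h}_{\al}-\bs{h}_{\be}\|^2+\|\bs{P}_{\al}-\bs{P}_{\be}\|_F^2\leq\kappa\ell .
\]
Each word is close to at most $M^{2r}e^{\delta\ell}$ words. Each pair that is not close satisfies
\[
\bb{P}\big\{\|\y\|\leq B\sqrt{\ell},\ \|\bs{g}_{\al}(\y)-\bs{g}_{\be}(\y)\|\leq\eta\sqrt{\ell}\big\}\leq e^{-H\ell}.
\]
\end{lemma}
\begin{proof}
Write $\bs{v}=\bs{h}_{\al}-\bs{h}_{\be}$ and $\bs{U}=\bs{P}_{\al}-\bs{P}_{\be}$. Fix $\al$. Mark a position $i$ for $\be$ if some entry of $\bs{v}$ or $\bs{U}$ with time indices in $[i-r,i+r]$ has modulus at least $c_0/2$. A close word has at most $\kappa'\ell$ marks, where $\kappa'=4(2r+1)\kappa/c_0^2$.

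A word is determined by its marked positions, its modes there, and its first and last $r$ modes. Indeed, the last difference of two words sharing these data would be unmarked for both, contradicting Lemma~\ref{lem:ident}. The number of close words is thus at most $M^{2r}\sum_{j\leq\kappa'\ell}\binom{\ell}{j}M^j$. This is at most $M^{2r}e^{\delta\ell}$ for small $\kappa$.

Now take a pair that is not close, and a constant $\kappa_1\leq\kappa/2$ to be chosen. Suppose first that $\|\bs{U}\|_F^2\leq\kappa_1\ell$. Then $\|\bs{v}\|_1\geq\|\bs{v}\|^2/\|\bs{v}\|_\infty\geq c\kappa\ell$. H\"older's inequality and exponential decay give
\[
\sum|U_{ij}|\leq\Big(\sum|U_{ij}|^2\Big)^{1/3}\Big(\sum|U_{ij}|^{1/2}\Big)^{2/3}\leq C\kappa_1^{1/3}\ell .
\]
Hence, for $\|\y\|\leq B\sqrt\ell$,
\[
\|\bs{U}\y\|_1\leq\Big(\sum|U_{ij}|\Big)^{1/2}\Big(\sum|U_{ij}|y_j^2\Big)^{1/2}\leq CB\kappa_1^{1/6}\ell ,
\]
where the sums run over scalar entries. Fix $\kappa_1$ so that this is at most $c\kappa\ell/2$. Then $\|\bs{v}-\bs{U}\y\|\geq c\kappa\sqrt{\ell}/(2\sqrt m)$, and the event is empty for small $\eta$.

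Suppose instead that $\|\bs{U}\|_F^2>\kappa_1\ell$. Since $\|\bs{U}\|\leq\Lambda$, there are $q\geq\kappa_1\ell/(2\Lambda^2)$ eigenvalues of modulus at least $\sqrt{\kappa_1/2m}$. On the event, the projection of $\y$ onto their eigenspace lies in a fixed ball of radius $R=\eta\sqrt{2m\ell/\kappa_1}$. This ball has volume at most $(2\pi eR^2/q)^{q/2}$. Given $\bs{s}$, the projection has density at most $(2\pi\sigma_0^2)^{-q/2}$. The probability is therefore at most $(C'\eta)^q$, with $C'$ independent of $\eta$ and $\ell$. This is at most $e^{-H\ell}$ for small $\eta$.
\end{proof}

The next lemma is the main step. We move the region where a word is nearly optimal along the gradient of that word's score, as in Minty's parametrization of a monotone operator~\cite{minty}. The move has little effect on probabilities at the exponential scale, and afterwards only close words have overlapping regions.

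\begin{lemma}[Few nearly optimal words]\label{lem:few}
For every integer $p\geq0$ and every $\delta>0$, there are $\varepsilon,C>0$ such that $\bb{E}[N^I_\varepsilon(\y)^p]\leq Ce^{\delta|I|}$ for all intervals $I$.
\end{lemma}
\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. Let $\varepsilon'$ work for $(p-1,\delta/3)$. By Condition 3, choose $B$ such that each of $\|\bs{s}\|$ and $\|\y\|$ exceeds $B\sqrt\ell$ with probability at most $M^{-p\ell}$. Apply Lemma~\ref{lem:sep} with $\delta/3$, $B$, and $H>(p+2)\log M$.

Let $\cl{Y}$ be the set of $\y$ with $\|\y\|\leq B\sqrt\ell$ and $\|\bs{g}_{\al}(\y)-\bs{g}_{\be}(\y)\|>\eta\sqrt\ell$ for all pairs that are not close. The event that $\y\notin\cl{Y}$ or $\|\bs{s}\|>B\sqrt\ell$ has probability at most $3M^{-p\ell}$. It contributes at most $3$ to the moment.

For $0<t\leq1/(2\Lambda)$ and $\varepsilon\leq t\eta^2/9$, define
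\begin{align*}
\cl{Y}_{\al}&=\{\y\in\cl{Y}:\gap_I(\al;\y)\leq\varepsilon\ell\},\\
T_{\al}(\y)&=\y+t\bs{g}_{\al}(\y).
\end{align*}
Suppose that $T_{\al}(\y)=T_{\be}(\y')$ with $\y\in\cl{Y}_{\al}$ and $\y'\in\cl{Y}_{\be}$. Then $\y'-\y=t\bs{d}$, where $\bs{d}=\bs{g}_{\al}(\y)-\bs{g}_{\be}(\y')$. Near optimality and Taylor's formula give
\begin{align*}
2\varepsilon\ell&\geq L_I(\al;\y')-L_I(\al;\y)+L_I(\be;\y)-L_I(\be;\y')\\
&\geq(t-\Lambda t^2)\|\bs{d}\|^2\geq t\|\bs{d}\|^2/2 .
\end{align*}
Consequently,
\[
\|\bs{g}_{\al}(\y)-\bs{g}_{\be}(\y)\|\leq(1+\Lambda t)\|\bs{d}\|\leq3\sqrt{\varepsilon\ell/t}\leq\eta\sqrt\ell .
\]
As $\y\in\cl{Y}$, the two words are close. So each point lies in at most $M^{2r}e^{\delta\ell/3}$ of the sets $T_{\al}(\cl{Y}_{\al})$.

Fix $\bs{s}$ with $\|\bs{s}\|\leq B\sqrt\ell$, and let $\psi$ be the density of $\cl{N}(\bs{s},\sigma_0^2\bs{I})$. On $\cl{Y}$, the map $T_{\al}$ moves points by $O(t\sqrt\ell)$. Along this displacement, the gradients of all scores and of $\log\psi$ are $O(\sqrt\ell)$. Also, $T_{\al}$ is an affine bijection with determinant $\det(\bs{I}-t\bs{P}_{\al})\geq e^{-2t\Lambda m\ell}$. Thus, for some $C_B$ independent of $t$, $\varepsilon$, and $\ell$, every $\y\in\cl{Y}$ satisfies
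\begin{align*}
N^I_\varepsilon(\y)&\leq N^I_{\varepsilon+C_Bt}(T_{\al}\y),\\
\psi(\y)&\leq e^{C_Bt\ell}\,\psi(T_{\al}\y)\det(\bs{I}-t\bs{P}_{\al}).
\end{align*}
Choose $t$ with $C_Bt\leq\min\{\varepsilon'/2,\delta/3\}$, and then choose $\varepsilon\leq\min\{\varepsilon'/2,t\eta^2/9\}$. Changing variables gives
\begin{align*}
\int_{\cl{Y}}(N^I_\varepsilon)^p\psi
&=\sum_{\al}\int_{\cl{Y}_{\al}}(N^I_\varepsilon)^{p-1}\psi\\
&\leq e^{\delta\ell/3}\sum_{\al}\int_{T_{\al}(\cl{Y}_{\al})}(N^I_{\varepsilon'})^{p-1}\psi\\
&\leq M^{2r}e^{2\delta\ell/3}\int(N^I_{\varepsilon'})^{p-1}\psi .
\end{align*}
Averaging over $\bs{s}$ and using the induction hypothesis completes the proof.
\end{proof}

\begin{lemma}\label{lem:restr}
For $I\subseteq[1,k]$, let $n_I=|\{\al_I:\al\in\cl{S}_k\}|$. For every integer $p\geq1$ and every $\delta>0$, we have $\bb{E}n_I^p\leq Ce^{\delta|I|}$, with $C$ depending on $p$ and $\delta$.
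\end{lemma}
\begin{proof}
We may assume that $\ell=|I|$ is large. Take $\varepsilon$ from Lemma~\ref{lem:few} for $(p,\delta/3)$, and $\kappa\in(0,1/8)$ with $2p\kappa\log M\leq\delta/3$. By \eqref{eq:tail}, there is $B$ such that $\sum_{j\in I}V_j\leq B\ell$ except with probability $M^{-p\ell}$. The exceptional event contributes at most one to the moment.

Outside it, there are $a$ among the first and $b$ among the last $\lceil\kappa\ell\rceil$ positions of $I$ with $V_a,V_b\leq B/\kappa$. For large $\ell$, we have $2B/\kappa\leq\varepsilon(b-a+1)$. Then \eqref{eq:gap} gives $n_I\leq M^{2\lceil\kappa\ell\rceil}N_\varepsilon^{[a,b]}(\y)$. Summing the $p$th moments over the at most $\ell^2$ choices of $(a,b)$ gives the bound $C\ell^2e^{2\delta\ell/3}$.
\end{proof}

\begin{lemma}[Long common suffixes are rare]\label{lem:ties}
For $0\leq d<k-r$, let $\cl{A}_d$ be the event that two words of $\cl{S}_k$ have their last difference at $i=k-d$. Then $\bb{P}(\cl{A}_d)\leq Ce^{-c_1d}$ for some $c_1>0$.
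\end{lemma}
\begin{proof}
We may assume that $d$ is large. Let $I=[\max\{1,i-d\},k]$. Then $d\leq|I|\leq2d+1$ and $[i-r,i+r]\subseteq I$. Fix $\delta>0$ with $e^{6\delta}\rho^{1/3}<1$. Choose $\varepsilon\leq1$ such that Lemma~\ref{lem:few} holds for $(1,\delta)$ with tolerance $6\varepsilon$. Set
\[
\Omega=\Big\{\max_{j\in I}V_j\leq\varepsilon d,\quad N^I_{6\varepsilon}(\y)\leq e^{3\delta d}\Big\}.
\]
By \eqref{eq:tail} and Markov's inequality, $\bb{P}(\Omega^c)\leq Ce^{-cd}$. On $\Omega$, all entries of $\y_I$ have modulus at most $d$.

For a scalar coordinate $\nu$ of $\y$ at a time $j\in I$, let $\y^\nu$ be $\y$ with that coordinate set to zero. Define
\begin{align*}
\cl{W}_\nu&=\{\be\in\bb{H}^I:\gap_I(\be;\y^\nu)\leq4\varepsilon d\},\\
\Omega_\nu&=\{|\cl{W}_\nu|\leq e^{3\delta d},\ C_0Z_j(\y^\nu)\leq d\}.
\end{align*}
On $\Omega$, zeroing the coordinate changes each $L_I$ by at most $2C_0Z_j\leq\varepsilon d$, by \eqref{eq:master}. Each gap then changes by at most $2\varepsilon d$. Hence $\Omega\subseteq\Omega_\nu$. By \eqref{eq:gap}, on $\Omega$ the list $\cl{W}_\nu$ also contains the restriction to $I$ of every survivor.

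Both $\cl{W}_\nu$ and $\Omega_\nu$ are determined by $\y^\nu$. Given $(\bs{s},\y^\nu)$, the value $t$ of coordinate $\nu$ has density at most $1/(\sigma_0\sqrt{2\pi})$. We can therefore take conditional union bounds over $\cl{W}_\nu$.

Put $\eta=\rho^{d/3}$ and $\tau=d\rho^d$. Let $\al,\al'$ witness $\cl{A}_d$ on $\Omega$. By Lemma~\ref{lem:prune} and $E_k\leq d$, both are within $\tau$ of the best score among words of $\bb{H}^k$ having their common suffix of length $d$. There are two cases.

\emph{Case 1: $|\partial_\nu L_k(\al)-\partial_\nu L_k(\al')|>\eta$ for some $\nu$ at a time in $[i-r,i+r]$.} Fix $\nu$ and condition on $(\bs{s},\y^\nu)$ with $\Omega_\nu$ holding. Fix the length-$d$ suffix of a word in $\cl{W}_\nu$. For each $\be\in\bb{H}^k$ with this suffix, the function
\[
f_{\be}(t)=L_k(\be;\y^\nu+t\bs{e}_\nu)+\Lambda t^2/2
\]
is convex, where $\bs{e}_\nu$ is the coordinate vector. It satisfies $f_{\be}''\leq\Lambda$, and $|f_{\be}'(0)|\leq d$ by \eqref{eq:master}. So $f=\max_{\be}f_{\be}$ is convex and $Cd$-Lipschitz on $[-d-1,d+1]$.

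Let $h=4\tau/\eta\leq1$. Suppose that two of the $f_{\be}$ are within $\tau$ of $f$ at $t$ and have slopes differing by more than $\eta$. Their tangent lines give
\begin{equation}\label{eq:second}
f(t+h)-2f(t)+f(t-h)\geq h\eta-2\tau=2\tau .
\end{equation}
The left side is always nonnegative, and its integral over $[-d,d]$ telescopes to at most $Cdh^2$. Thus \eqref{eq:second} holds on a subset of $[-d,d]$ of measure at most $Cdh^2/\tau\leq Cd^2\rho^{d/3}$. Summing over suffixes and over $\nu$, Case 1 has probability at most $Cd^2e^{3\delta d}\rho^{d/3}$.

\emph{Case 2: all these derivative differences are at most $\eta$.} For the same coordinates $\nu$, consider the affine functions
\[
q_\nu(\y)=\partial_\nu\big(L_I(\al_I;\y)-L_I(\al'_I;\y)\big).
\]
An interval in $[1,k]$ that meets $[i-r,i+r]$ without lying in $I$ has length at least $d-r$. So \eqref{eq:master} gives $|q_\nu(\y)|\leq\eta+d\rho^{d-r}\leq2\eta$.

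By Lemma~\ref{lem:ident}, one such $q_\nu$ has a constant or linear coefficient of modulus at least $c_0$. This $q_\nu$ must have a linear coefficient of modulus at least $d^{-3}$. Otherwise the large coefficient is the constant one, and
\[
|q_\nu(\y)|\geq c_0-m(2d+1)d^{-2}>2\eta .
\]
Hence there are coordinates $\nu,\nu'$ and a pair of words in $\cl{W}_{\nu'}$ whose function $q_\nu$ has slope of modulus at least $d^{-3}$ in coordinate $\nu'$ and satisfies $|q_\nu(\y)|\leq2\eta$.

Fix $\nu,\nu'$ and condition on $(\bs{s},\y^{\nu'})$ with $\Omega_{\nu'}$ holding. There are at most $e^{6\delta d}$ pairs, and for each the probability is at most $Cd^3\eta$. There are $O(d)$ choices of $(\nu,\nu')$, so Case 2 has probability at most $Cd^4e^{6\delta d}\rho^{d/3}$.

Both bounds decay exponentially by the choice of $\delta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Since $E_K=0$, Lemma~\ref{lem:prune} shows that $\cl{S}_K$ is the set of global maximizers.

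If no event $\cl{A}_d$ occurs, all survivors agree after position $r$, and $|\cl{S}_k|\leq M^r$. Otherwise, let $d$ be the largest index for which $\cl{A}_d$ occurs. Two survivors that agree on $[k-d,k]$ can then differ only in their first $r$ positions. Hence $|\cl{S}_k|\leq M^rn_{[k-d,k]}$. Apply the Cauchy--Schwarz inequality, Lemma~\ref{lem:ties}, and Lemma~\ref{lem:restr} with exponent $2p$ and $\delta=c_1/2$. This gives
\begin{align*}
\bb{E}|\cl{S}_k|^p&\leq M^{rp}\Big(1+\sum_d\bb{P}(\cl{A}_d)^{1/2}\big(\bb{E}n_{[k-d,k]}^{2p}\big)^{1/2}\Big)\\
&\leq M^{rp}\Big(1+C\sum_{d\geq0}e^{-c_1d/4}\Big),
\end{align*}
which proves \eqref{eq:main}.

Forward and backward recursions compute \eqref{eq:ZE} in $O(K)$ operations. We store words by back pointers and keep the factor $\rho^{k-i}$ for each pair of survivors. For two candidates, this factor is one if their last modes differ, and otherwise $\rho$ times the factor of their parents. Step $k$ thus costs $O(|\cl{S}_{k-1}|^2)$. By \eqref{eq:main} and Minkowski's inequality, the total cost $\cl{T}(\ga)$ satisfies
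\begin{equation}\label{eq:cost}
\big(\bb{E}\,\cl{T}(\ga)^2\big)^{1/2}\leq CK ,
\end{equation}
which gives the stated running time.

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}
The search is a standard branch-and-bound scheme~\cite{horst}. After rescaling, which affects only constants, assume $\bb{G}=[0,1]^N$.

By Condition 1, the first two $\ga$-derivatives of a product of $j$ transition matrices are $O(j^2\rho_0^j)$. So the corresponding derivatives of $\Sig_{\al}$ have bounded operator norm, and those of $\bs{\mu}_{\al}$ have bounded entries. Differentiating the Gaussian log density and the log prior gives
\[
\|\nabla^2_{\ga}L(\ga,\al)\|\leq\Xi:=C_1(K+\|\y\|^2)
\]
for a model constant $C_1\geq1$. Put $F(\ga)=\max_{\al}L^{\bs{\lambda}}(\ga,\al)$. Then $F+\Xi\|\ga-\ga_0\|^2/2$ is convex for every $\ga_0$. Taking $\ga_0$ as the center of a cube of side $h$, the maximum of $F$ on the cube exceeds its largest vertex value by at most $\Delta_h=N\Xi h^2/8$.

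Start with the single cube $\bb{G}$. At side length $h$, evaluate $F$ at the vertices of the current cubes by the pruning algorithm, and let $\hat F$ be the largest value. If $\Delta_h\leq\epsilon$, return a pair attaining $\hat F$. Otherwise, discard the cubes whose vertex values are all below $\hat F-\Delta_h$, and halve the others in every coordinate. A cube containing a global maximizer is never discarded. Hence $\hat F\geq\max F-\Delta_h$ at every level, which proves correctness.

The variable $X=\Xi/K\geq1$ has bounded moments of all orders by Condition 3. Level $h/2$ is executed only if $\Delta_h>\epsilon$. The indicator of this event is at most $CX^N\chi_h$, where $\chi_h=\min\{1,(Kh^2/\epsilon)^N\}$. That level has $O(h^{-N})$ possible vertices. By \eqref{eq:cost} and the Cauchy--Schwarz inequality, its expected cost is at most $CKh^{-N}\chi_h$. Summing over $h=1,\frac12,\frac14,\ldots$ proves (a).

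For (b), call a point $\ga$ of the grid of spacing $h$ \emph{good} if $F(\ga)\geq\max F-2\Delta_h$. Every retained cube has a good vertex. So each point evaluated at level $h/2$ is among the at most $5^N$ finer grid points within sup-distance $h$ of some good point.

Let $F_0=\max_{\al}L(\cdot,\al)$. If $\ga$ is good and $0<\gamma_i<1$, comparison with its two neighbors in direction $i$ gives
\begin{multline*}
F_0(\ga+h\bs{e}_i)-F_0(\ga)-2\Delta_h\leq Kh\lambda_i\\
\leq F_0(\ga)-F_0(\ga-h\bs{e}_i)+2\Delta_h .
\end{multline*}
Convexity of $F_0+\Xi\|\ga\|^2/2$ shows that this confines $\lambda_i$ to an interval of length at most $(\Xi h^2+4\Delta_h)/(Kh)\leq CXh$. The interval does not depend on $\bs{\lambda}$. Given $\y$, a grid point with $q$ interior coordinates is therefore good with probability at most $(CXh/\zeta)^q$. The sum of $(h/\zeta)^q$ over the grid is at most $(2+1/\zeta)^N$.

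The pruning costs do not depend on $\bs{\lambda}$. So \eqref{eq:cost} and the Cauchy--Schwarz inequality bound the expected cost of level $h/2$ by $CK\zeta^{-N}\chi_h$. Finally, $\sum_h\chi_h\leq C\log(2K/\epsilon)$, which proves (b).

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
As in~\cite{lerner}, we reduce from subset sum, but we encode the instance in the data alone. Use a uniform prior, $\bs{\Gamma}_a=\bs{0}$, $\bs{R}_a=\bs{I}$, a state in $\bb{R}^3$, and six modes. The mode \emph{start} has $\bs{D}=\bs{0}$ and $\bs{b}=(1,0,0)$. The other modes have $\bs{b}=\bs{0}$, and $4\bs{D}$ maps $(e,v,S)$ as follows:
\[
\begin{array}{ll@{\qquad}ll}
\textit{zero}:&(e,2v,S),&\textit{one}:&(e,2v+e,S),\\
\textit{add}:&(e,0,S+v),&\textit{skip}:&(e,0,S),\\
\textit{read}:&(e,v,S).
\end{array}
\]
The output lies in $\bb{R}^7$. The mean of its last six coordinates is the indicator vector of the current mode. The mean of its first coordinate is the third state coordinate in mode \emph{read}, and zero otherwise. Every $\bs{D}$ has $\ell_\infty$ operator norm at most $3/4$, and the output mean reveals the mode. Hence Conditions 1 and 2 hold.

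Take positive integers $v_1,\ldots,v_q$ and a target $0\leq t\leq\sum_jv_j$. The \emph{allowed} sequences begin with \emph{start}. For each $j$, they spell the binary digits of $v_j$, most significant first, followed by either \emph{add} or \emph{skip}. They end with \emph{read} at time $K$. The final third state coordinate is $4^{1-K}S\in[0,1]$, where $S$ is the chosen subset sum.

Let the last six coordinates of $\y_k$ indicate the modes allowed at time $k$. Let the first coordinate be zero for $k<K$ and $4^{1-K}t\in[0,1]$ for $k=K$. Up to a constant, $-2L$ is twice the number of disallowed modes plus the squared error in the first coordinate. For an allowed sequence, this equals $4^{2-2K}(S-t)^2\leq1$. Every maximizer is therefore allowed and minimizes $|S-t|$, which decides the instance.

\section{Proof of Theorem~\ref{thm:sbl}}\label{app:sbl}
Condition 1 follows from the assumptions on $\bs{D}$ and $\sigma$. In the two-sided process, the covariance of $\y_k$ equals $\sigma^2\bs{I}$ if $\alpha_k=0$, and it is at least $\sigma^2\bs{I}+\bs{A\Gamma A}^{\T}$ if $\alpha_k=1$. This gives Condition 2.

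For the last assertion, we adapt the winner-gap argument of~\cite{beier2006}, with strong convexity in place of linearity. Condition on $\bs{\lambda}$. For $a\in\{0,1\}$, set
\[
G_{k,a}(\y)=\max_{\ga,\,\al:\,\alpha_k=a}L^{\bs{\lambda}}(\ga,\al)+\frac{\|\y_k\|^2}{2\sigma^2}.
\]
The function $G_{k,0}$ does not depend on $\y_k$. As a function of $\y_k$, $G_{k,1}$ is a maximum of quadratics with Hessians
\[
\sigma^{-2}\bs{I}-(\sigma^2\bs{I}+\bs{S})^{-1},\quad
\bs{S}=\bs{A}\,\mathrm{Cov}(\bs{x}_k\mid\y_j,\,j\neq k)\,\bs{A}^{\T}.
\]
Since $\bs{S}$ is uniformly bounded, each Hessian is at least $c\bs{S}$.

Write $\bs{u}_j=\bs{\Gamma}^{1/2}\bs{v}_j$ with $\bs{v}$ standard Gaussian. Under the model, the observations other than $\y_k$ are $\bs{H}\bs{v}$ plus white noise, where $\|\bs{H}\|\leq C$ by stability. The conditional covariance of $\bs{v}$ is thus $(\bs{I}+\sigma^{-2}\bs{H}^{\T}\bs{H})^{-1}\succeq c\bs{I}$. It follows that $\bs{S}\succeq c\bs{A\Gamma A}^{\T}$.

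Choose a unit vector $\bs{e}$ that is not orthogonal to any nonzero column of $\bs{A}$. By compactness, $\bs{e}^{\T}\bs{A\Gamma A}^{\T}\bs{e}\geq c$ on $\bb{G}$. Hence $G_{k,1}-G_{k,0}$ is uniformly strongly convex as $\y_k$ moves along $\bs{e}$. On each of its two monotone branches, such a function lies in $[-\epsilon,\epsilon]$ on a set of length at most $C\sqrt\epsilon$. Conditioning on $\bs{s}$ and on all other directions of $\y$ gives
\[
\bb{P}\{|G_{k,1}-G_{k,0}|\leq\epsilon\}\leq C\sqrt\epsilon .
\]
If an $\epsilon$-optimal pair differs from a global maximizer in its $k$th mode, then $|G_{k,1}-G_{k,0}|\leq\epsilon$. A union bound over $k$ finishes the proof.

\begin{thebibliography}{99}
\bibitem{ackerson} G. A. Ackerson and K. S. Fu, ``On state estimation in switching environments,'' \emph{IEEE Trans. Autom. Control}, vol. 15, 1970.
\bibitem{forney} G. D. Forney, Jr., ``Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
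\bibitem{blom} H. A. P. Blom and Y. Bar-Shalom, ``The interacting multiple model algorithm for systems with Markovian switching coefficients,'' \emph{IEEE Trans. Autom. Control}, vol. 33, 1988.
\bibitem{duel} A. Duel-Hallen and C. Heegard, ``Delayed decision-feedback sequence estimation,'' \emph{IEEE Trans. Commun.}, vol. 37, 1989.
\bibitem{logothetis} A. Logothetis and V. Krishnamurthy, ``Expectation maximization algorithms for MAP estimation of jump Markov linear systems,'' \emph{IEEE Trans. Signal Process.}, vol. 47, 1999.
\bibitem{joseph2022} G. Joseph and P. K. Varshney, ``State estimation of linear systems with sparse inputs and Markov-modulated missing outputs,'' in \emph{Proc. EUSIPCO}, 2022.
\bibitem{joseph2024} G. Joseph, ``Convergence of expectation-maximization algorithm with mixed-integer optimization,'' arXiv:2401.17763, 2024.
\bibitem{lerner} U. Lerner and R. Parr, ``Inference in hybrid networks: Theoretical limits and practical algorithms,'' in \emph{Proc. UAI}, 2001.
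\bibitem{jalden} J. Jald\'en and B. Ottersten, ``On the complexity of sphere decoding in digital communications,'' \emph{IEEE Trans. Signal Process.}, vol. 53, 2005.
\bibitem{gomez} A. G\'omez, S. Han, and L. Lozano, ``Real-time solution of quadratic optimization problems with banded matrices and indicator variables,'' arXiv:2405.03051, 2024.
\bibitem{fattahi} S. Fattahi and A. G\'omez, ``Probabilistically exact convexification of mixed-integer quadratic optimization with indicators,'' arXiv:2611.15492, 2026.
\bibitem{bhathena} A. Bhathena, S. Fattahi, A. G\'omez, and S. K\"u\c{c}\"ukyavuz, ``Solving convex quadratic optimization with indicators over structured graphs,'' arXiv:2603.02103, 2026.
\bibitem{nemhauser} G. L. Nemhauser and Z. Ullmann, ``Discrete dynamic programming and capital allocation,'' \emph{Manage. Sci.}, vol. 15, 1969.
\bibitem{beier2004} R. Beier and B. V\"ocking, ``Random knapsack in expected polynomial time,'' \emph{J. Comput. Syst. Sci.}, vol. 69, 2004.
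\bibitem{beier2006} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{combes} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Commun. Math. Phys.}, vol. 34, 1973.
\bibitem{minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol. 29, 1962.
\bibitem{horst} R. Horst and H. Tuy, \emph{Global Optimization: Deterministic Approaches}, 3rd ed. Springer, 1996.
\end{thebibliography}
\end{document}
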